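\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}

\title{A short proof of a perimeter surveillance bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In the perimeter surveillance algorithm of Kingston, Beard, and Holt,
  $n$ drones patrol the unit interval at unit speed, and neighbors that meet
  escort each other to the boundary between their territories.
  Avigad and van Doorn proved that if the drones start with correct estimates of
  the borders and of the number of drones on either side, then each stays in its
  own territory from time $2 - 1/n$ on. This is sharp for $n \ge 2$.

  We give a simpler proof of their theorem. It rests on one short lemma, which
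  compares the position of a drone at a single instant with the position of its
  neighbor $1/n$ units of time later.
\end{abstract}

\section{Introduction}
\label{section:introduction}

In 2008, Kingston, Beard, and Holt \cite{kbh} proposed a way for a team of drones
to divide a segment evenly among themselves while communicating only on contact.
A run of their algorithm has two phases. In \emph{phase 1} the drones learn where
the borders are and how many drones lie on either side of them, and in
\emph{phase 2} they settle into their own parts of the segment.
Taking the time to cross the segment as the unit, Kingston et al.\ claimed that
these phases last at most 3 and 2 units, respectively.
In 2019, Davis, Humphrey, and Kingston \cite{dhk} used a model checker to refute
the first claim and to confirm the second for up to six drones.

In 2020, Avigad and van Doorn \cite{avd} proved the sharp bound $2 - 1/n$ on
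phase 2 for $n$ drones. Their proof has seven lemmas. It shows that all neighbors
have met by time 1, and then passes synchronization from each drone to the next,
using an induction over the future encounters of the pair and a case analysis of
its present state and last separation.
Greve, Davis, and Humphrey \cite{gdh} mechanized that proof in ACL2, recasting
``have met'' and ``synchronized'' as two invariants of the positions and directions
of neighboring drones. Avigad and van Doorn also report a different proof, by
Greve, of the weaker bound 2. We know of it only through their description.

Section~\ref{section:problem} sets out the model and states the theorem of Avigad
and van Doorn. Section~\ref{section:bound} proves it from the rules of the
algorithm, with no bound on meeting times, no induction over encounters, and no
auxiliary invariants. Section~\ref{section:conclusions} says which ideas come from
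earlier work. We do not treat the results of \cite{avd} that involve phase 1.

\section{The problem}
\label{section:problem}

Drones $1, \ldots, n$, listed from left to right, move along $[0,1]$ at unit speed.
They may occupy the same point, but they do not pass one another.
The \emph{interval} of drone $j$ is $[(j-1)/n, j/n]$, and $j/n$ is the
\emph{common endpoint} of drones $j$ and $j+1$.
In the full algorithm each drone computes its interval from its estimates.
Once all the estimates are correct they stay correct, and we can leave them out of
the description. A drone then keeps its direction except in the following events.
\begin{itemize}
  \item \emph{Border.} A drone that reaches $0$ or $1$ reverses.
  \item \emph{Meet.} Two neighbors at the same point travel together toward their
  common endpoint.
  \item \emph{Separation.} When two neighbors are both at their common endpoint,
  the left one departs to the left and the right one to the right.
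  This includes the case in which they have just met there.
\end{itemize}
The starting positions and directions are arbitrary. By a \emph{turn} we mean a
reversal of direction at a positive time.

Since the speeds are equal, no drone is caught from behind. So if a drone arrives
at a point moving right and its left neighbor is also there, then the two have
been traveling together, and the point is at or to the left of their common
endpoint. In particular, \emph{a drone is never turned left by its left neighbor}.
The mirror statements hold as well. It also follows that the one situation in
which the rules conflict, that of a drone sharing an interior point of its interval
with both neighbors, can arise only at time $0$. We allow such a drone to leave
with either neighbor.

A drone is \emph{synchronized} at time $t$ if it lies in its interval at all times
from $t$ on.

\begin{theorem}[Avigad and van Doorn {\cite[Theorem 2.1]{avd}}]
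\label{theorem:main}
In any run in which the $n$ drones start with correct estimates, every drone is
synchronized at time $2 - 1/n$. For $n \ge 2$, no earlier time works for all such
runs.
\end{theorem}

\section{The upper bound on phase 2}
\label{section:bound}

Multiply all distances and times by $n$. The drones now move at unit speed on
$[0,n]$, the interval of drone $j$ is $[j-1,j]$, and the bound to be proved is
$2n-1$. Write $x_j(t)$ for the position of drone $j$ at time $t$.

Drone $n$ is turned left only by the right border. A drone $j < n$ is turned left
only by drone $j+1$, either to travel with it toward the point $j$ or to separate
from it there. Together with their mirror images, these remarks give the two
properties of the rules that we need.
\begin{itemize}
  \item[(A)] Drone $j$ turns left only at points $\ge j$, and turns right only at
  points $\le j-1$.
  \item[(B)] When a drone $j < n$ turns left, drone $j+1$ is with it, and stays
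  with it until they separate at the point $j$ (possibly at once).
\end{itemize}
By (A), successive turns of a drone are at least one unit of time apart, so turns
cannot accumulate and the run is defined for all time.

\begin{lemma}
\label{lemma:step}
Let $1 \le j < n$ and $t > n$. If $x_j(t) \ge j-1$, then $x_{j+1}(t+1) \ge j$.
\end{lemma}

\begin{proof}
We have $x_j(s) \ge j$ for some $s \in [t-1,t+1]$. Otherwise, by (A), drone $j$
makes no left turn during that period, so it moves left throughout $[t-1,t]$ or
right throughout $[t,t+1]$. But then $x_j(t-1)$ or $x_j(t+1)$ equals
$x_j(t) + 1 \ge j$.

Take the last such $s$. If $s = t+1$, we are done, since $x_{j+1} \ge x_j$.
If not, drone $j$ departs leftward from the point $j$ at time $s$. It has not been
moving left since time $0$, for it would have started at $j + s \ge t > n$.
So this leftward flight began with a turn, and by (B) the two drones separate at
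time $s$. By (A), drone $j+1$ then travels from $j$ at least as far as $j+1$ before
turning back. Hence $x_{j+1} \ge j$ throughout $[s,s+2]$, which contains $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
We always have $x_1(t) \ge 0$. By Lemma~\ref{lemma:step} and induction on $j$,
\[
  x_j(t) \ge j-1 \qquad \text{for all } t > n + j - 1,
\]
and by continuity also for $t = n+j-1$. So from time $2n-1$ on, no drone is to the
left of its interval. By symmetry, none is to the right of its interval.

For sharpness, let $n \ge 2$ and $0 < \eps < 1$. Start the drones at distinct points
of $[0,\eps]$, all moving right, with drone 1 at $0$. No drone turns before time
$n - \eps$, when drone 1 is at $n - \eps > 1$. It therefore cannot be back in its
interval before time $2n - 1 - 2\eps$, and $\eps$ is arbitrarily small.
\end{proof}

\section{Conclusions}
\label{section:conclusions}

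Several ingredients of this proof are inherited. The induction from left to right,
the use of the round trip that follows a separation, and the extremal example go
back to Kingston et al.\ \cite{kbh}. The timetable of one crossing of the perimeter
followed by one step per drone is due to Avigad and van Doorn, who also record (A)
\cite[Lemma 3.1]{avd}. The fact that every drone must turn within the time of one
crossing is used by Greve et al.\ \cite{gdh}, as a way of establishing their
``have met'' invariant.

What is new is the step from one drone to the next. The proofs in \cite{avd,gdh}
assume that drone $j$ will never again be to the left of its interval, and deduce
the same for drone $j+1$. To do so they must bring the pair into a suitable state
and show that this state survives all later events.
Lemma~\ref{lemma:step} shows that the implication already holds one instant at a
time, and for that it is enough to locate a single separation.

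\end{document}
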